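# Partition formulas for inner approximations of coherent lower probabilities without 2-monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The radius of the largest linear vacuous, pari mutuel or total variation model inside a credal set is given by a formula over partitions when the lower probability is 2-monotone. We extend these formulas, with an error term, to every coherent lower probability on a space of $n$ elements. Let $\varepsilon$ be the largest violation of the 2-monotonicity inequality. For the linear vacuous and pari mutuel models the error is at most $(\sqrt n+O(n^{1/3}))\varepsilon$, and the order $\sqrt n$ is optimal. For the total variation model it is at most $21\lceil\log_2 n\rceil\varepsilon$, and a factor of order at least $\log\log n$ is necessary. The known formulas are the case $\varepsilon=0$. The upper bounds rest on a stability version of Fujishige's theorem on crossing supermodular functions.

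**Keywords** Coherent lower probabilities · 2-monotonicity · Distortion models · Incenters · Least core

## 1 Introduction

Coherent lower probabilities (Walley, 1991) describe uncertainty through a set of probability measures. Since such a set can be hard to handle, it is often replaced by a neighbourhood of a single measure. If the neighbourhood must lie inside the original set, the natural question is how large its radius can be.

Miranda et al. (2023) answered this for the linear vacuous and pari mutuel models, following the work of Miranda and Montes (2023) on the total variation model. In general the radius is a minimum over all families of events that cover the space evenly. Under 2-monotonicity, only partitions and their complements are needed (Miranda et al., 2023, Thms. 9, 13 and 16).

This reduction has counterparts in other fields. Fujishige (1984) characterised, through partitions and their complements, when a crossing supermodular function has a non-empty core. Arin and Iñarra (1998) used the same families to describe the nucleolus of a convex game, and Maggiorano et al. (2025) gave faster algorithms for its least core. These results require the supermodular inequality to hold exactly.

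If the inequality holds up to an error $\varepsilon$, one may first pass to a nearby supermodular function. Chierichetti et al. (2020) showed that there is one at distance $O(n^2)\varepsilon$, and that for general set functions the distance can be $\Omega(\sqrt n)\varepsilon$. Their upper bound and Fujishige's theorem give an error of $O(n^2)\varepsilon$ for the total variation formula. We do not know of a better earlier estimate.

Here we work with the given lower probability directly and remove the hypothesis of 2-monotonicity. After fixing notation in Sect. 2, we give in Sect. 3.1 a version of Fujishige's theorem with error $O(\log n)\varepsilon$. In Sect. 3.2 we show that the worst-case error of the linear vacuous and pari mutuel formulas, as a multiple of $\varepsilon$, has order exactly $\sqrt n$. In Sect. 3.3 we show that for the total variation formula this order lies between $\log\log n$ and $\log n$. Section 4 discusses what remains open. All proofs are in the Appendix.

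## 2 Preliminary concepts

Throughout, $\mathcal X$ has $n\ge3$ elements, $L=\lceil\log_2n\rceil$, and $U$ is the uniform probability measure. An event is *proper* if it differs from $\emptyset$ and $\mathcal X$. Two events *cross* if $A\cap B\neq\emptyset$ and $A\cup B\ne\mathcal X$; nested pairs are allowed. Partitions of $\mathcal X$ always have at least two blocks.

A lower probability $\underline P$ is *coherent* if it is the lower envelope of a non-empty set of probability measures. Its conjugate is $\overline P(A)=1-\underline P(A^c)$. We call $\underline P$ *regular* if $0<\underline P(A)<\overline P(A)<1$ for every proper $A$. This combines the positivity and maximal imprecision assumptions of Miranda et al. (2023, Sect. 4).

**Definition 1** The *defect* of $\underline P$ is
$$\varepsilon(\underline P)=\max_{A,B\subseteq\mathcal X}\big(\underline P(A)+\underline P(B)-\underline P(A\cup B)-\underline P(A\cap B)\big).$$

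The defect is non-negative, and it is zero exactly when $\underline P$ is 2-monotone. If $\underline P$ is coherent, then $\underline P$ and $-\overline P$ are superadditive, so only crossing pairs can contribute a positive value.

Given a probability measure $P_0$ and a parameter $\delta$, the linear vacuous (LV), pari mutuel (PMM) and total variation (TV) models assign to a proper event the lower probabilities
$$(1-\delta)P_0(A),\qquad\max\{(1+\delta)P_0(A)-\delta,0\},\qquad\max\{P_0(A)-\delta,0\}.$$
Such a model is an *inner approximation* of $\underline P$ if it dominates $\underline P$.

A *balanced weighting* $\lambda$ gives non-negative weights to the proper events so that $\sum_A\lambda_AI_A=1$. Write $\lambda(v)=\sum_A\lambda_Av(A)$ and $|\lambda|=\sum_A\lambda_A$, and put
$$\delta_{\rm LV}=1-\max_\lambda\lambda(\underline P),\qquad\delta_{\rm PMM}=\min_\lambda\lambda(\overline P)-1,\qquad\delta_{\rm TV}=\min_\lambda\frac{1-\lambda(\underline P)}{|\lambda|}.\tag{1}$$
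For regular coherent $\underline P$, these are the largest parameters of an inner approximation of each type (Miranda et al., 2023, Thms. 8, 12 and 16). Those theorems use families of events with repetitions, which is equivalent because the optima in (1) are attained at rational weightings.

For a partition $\mathcal A$ of $\mathcal X$, let $\underline s(\mathcal A)=1-\sum_{A\in\mathcal A}\underline P(A)$ and $\overline s(\mathcal A)=\sum_{A\in\mathcal A}\overline P(A)-1$. The *partition values* are
$$\pi_{\rm LV}=\min_{\mathcal A}\min\Big\{\underline s(\mathcal A),\frac{\overline s(\mathcal A)}{|\mathcal A|-1}\Big\},\qquad\pi_{\rm PMM}=\min_{\mathcal A}\min\Big\{\overline s(\mathcal A),\frac{\underline s(\mathcal A)}{|\mathcal A|-1}\Big\},$$
$$\pi_{\rm TV}=\min_{\mathcal A}\frac{\min\{\underline s(\mathcal A),\overline s(\mathcal A)\}}{|\mathcal A|}.$$
The theorems that we extend state that $\delta_M=\pi_M$ for each model $M$ when $\underline P$ is regular and 2-monotone.

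## 3 Partition formulas for coherent lower probabilities

Coherence alone does not give equality.

**Example 1** On $\{x_1,x_2,x_3,x_4\}$, let $\underline P$ be the lower envelope of $(0.2,0.4,0.2,0.2)$, $(0.2,0.2,0.4,0.2)$, $(0.2,0.2,0.2,0.4)$ and $(0.1,0.3,0.3,0.3)$. For distinct $i,j\ge2$ its values are:

| $A$ | $\{x_1\}$ | $\{x_i\}$ | $\{x_1,x_i\}$ | $\{x_i,x_j\}$ | $\{x_1,x_i,x_j\}$ | $\{x_2,x_3,x_4\}$ |
|---|---|---|---|---|---|---|
| $\underline P(A)$ | 0.1 | 0.2 | 0.4 | 0.4 | 0.6 | 0.8 |

Here $\varepsilon(\underline P)=0.1$ and $\pi_{\rm LV}=0.1$. Giving weight $1/3$ to each $\{x_1,x_i\}$ and $2/3$ to $\{x_2,x_3,x_4\}$ shows that $\delta_{\rm LV}\le1/15$. ♦

### 3.1 Nearly supermodular set functions

To treat the three models together, consider any real function $v$ on the proper events. For $\varepsilon\ge0$, call it *$\varepsilon$-supermodular* if
$$v(A)+v(B)\le v(A\cup B)+v(A\cap B)+\varepsilon\quad\text{whenever }A,B\text{ cross}.$$
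Define
$$\operatorname{bal}(v)=\max_\lambda\lambda(v),\qquad\operatorname{par}(v)=\max_{\mathcal A}\max\Big\{\sum_{A\in\mathcal A}v(A),\ \frac1{|\mathcal A|-1}\sum_{A\in\mathcal A}v(A^c)\Big\},$$
where $\mathcal A$ ranges over the partitions of $\mathcal X$. Both expressions in braces come from balanced weightings, so $\operatorname{par}(v)\le\operatorname{bal}(v)$.

**Theorem 1** *Let $v$ be $\varepsilon$-supermodular and let $\tau\ge\operatorname{par}(v)$. There is a signed measure $\mu$ with $\mu(\mathcal X)=\tau$ and*
$$\mu(A)\ge v(A)-21L\varepsilon\quad\text{for every proper }A.$$

For $\varepsilon=0$ this is the theorem of Fujishige (1984) for the family of all proper events. The usual proof of the exact case repeatedly replaces two crossing events by their union and intersection. Each replacement now costs $\varepsilon$, and the task is to manage with $O(\log n)$ replacements per event on average.

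The error in Theorem 1 is incurred on every event, so it is multiplied by $|\lambda|$ when we evaluate $\lambda(v)$. Superadditivity lets us reduce $|\lambda|$ first. Put
$$\kappa(n)=63L+\sum_{j=2}^{L-1}n^{1/j}=\sqrt n+O(n^{1/3}).$$

**Proposition 2** *Let $v$ be $\varepsilon$-supermodular, and assume that $v(A)+v(B)\le v(A\cup B)$ for all disjoint proper $A,B$ with $A\cup B\ne\mathcal X$. Then $\operatorname{bal}(v)-\operatorname{par}(v)\le\kappa(n)\varepsilon$.*

### 3.2 Linear vacuous and pari mutuel models

By conjugacy, $\pi_{\rm LV}=1-\operatorname{par}(\underline P)$ and $\pi_{\rm PMM}=-1-\operatorname{par}(-\overline P)$. Hence
$$\pi_{\rm LV}-\delta_{\rm LV}=\operatorname{bal}(\underline P)-\operatorname{par}(\underline P),\qquad\pi_{\rm PMM}-\delta_{\rm PMM}=\operatorname{bal}(-\overline P)-\operatorname{par}(-\overline P).\tag{2}$$
This leads to our main result.

**Theorem 3** *Let $M\in\{\mathrm{LV},\mathrm{PMM}\}$.*

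*(i) Every coherent lower probability $\underline P$ on $\mathcal X$ satisfies*
$$0\le\pi_M-\delta_M\le\kappa(n)\,\varepsilon(\underline P).$$

*(ii) For every $n\ge1000$ there is a regular coherent $\underline P$ with $\varepsilon(\underline P)>0$ and*
$$\pi_M-\delta_M\ge\Big(\frac{\sqrt n}{12}-2\Big)\varepsilon(\underline P).$$

Part (i) with $\varepsilon(\underline P)=0$ gives Theorems 9 and 13 of Miranda et al. (2023). Part (ii) shows that the factor $\kappa(n)$ has the optimal order.

### 3.3 Total variation model

The third formula is far less sensitive to the defect.

**Theorem 4**

*(i) Every coherent lower probability $\underline P$ on $\mathcal X$ satisfies*
$$0\le\pi_{\rm TV}-\delta_{\rm TV}\le21L\,\varepsilon(\underline P).$$

*(ii) For every $n\ge1000$ there is a regular coherent $\underline P$ with $\varepsilon(\underline P)>0$ and*
$$\pi_{\rm TV}-\delta_{\rm TV}\ge\frac{\log_2\log_2n-3}{4}\,\varepsilon(\underline P).$$

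Part (i) extends the partition formula of Miranda and Montes (2023) for the incenter radius. By part (ii), the factor $21L$ cannot be replaced by a constant, either here or in Theorem 1.

## 4 Concluding remarks

### 4.1 Summary

The table collects our bounds on the supremum of $(\pi_M-\delta_M)/\varepsilon(\underline P)$ over coherent lower probabilities with positive defect.

| Model | Lower bound ($n\ge1000$) | Upper bound |
|---|---|---|
| LV and PMM | $\sqrt n/12-2$ | $\sqrt n+O(n^{1/3})$ |
| TV | $(\log_2\log_2n-3)/4$ | $21\lceil\log_2n\rceil$ |

All three formulas are exact under 2-monotonicity, but they respond very differently when it fails slightly. The upper bounds are numerically useful only for small defects, and we have not optimised their constants.

### 4.2 Future research

We have not determined the order for the total variation model, which lies between $\log\log n$ and $\log n$. For the other two models the order is settled, while the leading constant is only confined to $[1/12,1]$.

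## Appendix A. Proofs

Fix $z\in\mathcal X$ and let $Y=\mathcal X\setminus\{z\}$. A *packing* is a possibly empty family of pairwise disjoint non-empty subsets of $Y$. For a set function $h$, write $h(\mathcal A)=\sum_{A\in\mathcal A}h(A)$.

In Lemmas 5–7, $g$ is a non-negative function on the proper events such that
$$g(A\cup B)+g(A\cap B)\le g(A)+g(B)+\varepsilon\quad\text{whenever }A,B\text{ cross},\tag{3}$$
and $g^*(A)=g(A^c)$. Then $g^*$ also satisfies (3). Any two intersecting subsets of $Y$ cross.

A *double partition* is a pair $(\mathcal A,\mathcal C)$ of packings with the same non-empty union. Its *size* is $|\mathcal A|+|\mathcal C|$ and its *cost* is $g(\mathcal A)+g^*(\mathcal C)$. We use the same two words for arbitrary pairs of packings. In the exact setting, double partitions appear as certificates in Maggiorano et al. (2025, Sect. 4).

**Lemma 5** *For any packings $\mathcal A,\mathcal B$ there are packings $\mathcal A\vee\mathcal B$ and $\mathcal A\wedge\mathcal B$ with unions $(\bigcup\mathcal A)\cup(\bigcup\mathcal B)$ and $(\bigcup\mathcal A)\cap(\bigcup\mathcal B)$, respectively, and with $|\mathcal A|+|\mathcal B|$ members in total, such that for $h\in\{g,g^*\}$*
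$$h(\mathcal A\vee\mathcal B)+h(\mathcal A\wedge\mathcal B)\le h(\mathcal A)+h(\mathcal B)+\varepsilon(|\mathcal A|+|\mathcal B|).$$

**Proof** List the members of both packings, with repetitions. While two entries intersect, replace them by their union and set their intersection aside. Each step preserves the total number of sets and the sum of their indicators. It shortens the list by one and raises the total value of $h$ by at most $\varepsilon$.

Initially each point lies in at most two entries. Once it has been set aside it lies in only one, so the sets put aside are pairwise disjoint. They form $\mathcal A\wedge\mathcal B$, and the final list is $\mathcal A\vee\mathcal B$. □

The next proof uses the recursion by which Arıkan (2009) polarises the erasure channel.

**Lemma 6** *Suppose that $E$ is a random proper event with $g(E)=0$ almost surely, and that $\Pr(x\in E)$ does not depend on $x\in\mathcal X$. Then some double partition has cost at most $20L\varepsilon$ times its size.*

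**Proof** We define random packings $\mathcal A_\sigma,\mathcal C_\sigma$ for every word $\sigma$ in the letters $\wedge,\vee$. For the empty word, the first packing is $\{E\}$ if $z\notin E$ and is empty otherwise. The second is $\{E^c\}$ if $z\in E$ and is empty otherwise. Obtain $\mathcal A_{\sigma\wedge}$ and $\mathcal A_{\sigma\vee}$ by applying Lemma 5, with a fixed rule for its choices, to two independent copies of $\mathcal A_\sigma$. Do the same for $\mathcal C_\sigma$.

For $x\in Y$, the hypothesis gives $\Pr(x\in E,z\notin E)=\Pr(x\notin E,z\in E)$. By induction, $\mathcal A_\sigma$ and $\mathcal C_\sigma$ cover $x$ with the same probability $\theta_\sigma(x)$, and appending $\wedge$ or $\vee$ changes $\theta$ into $\theta^2$ or $2\theta-\theta^2$. Let $\phi(\theta)=\sqrt{\theta(1-\theta)}\le1/2$. By the Cauchy–Schwarz inequality,
$$\phi(\theta^2)+\phi(2\theta-\theta^2)=\phi(\theta)\Big(\sqrt{\theta(1+\theta)}+\sqrt{(1-\theta)(2-\theta)}\Big)\le\sqrt3\,\phi(\theta).\tag{4}$$

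Choose $\sigma$ uniformly among the words of length $d$. Given $\sigma$, draw $\mathcal A_\sigma$ and $\mathcal C_\sigma$ independently. For $d=0$ the pair has expected size 1 and cost 0. By Lemma 5 and induction, for every $d$ its expected size is 1 and its expected cost is at most $d\varepsilon$.

Take $d=15L$, and call an outcome *bad* if the two packings have different unions. From $2\phi^2\le\phi$, (4) and $(\sqrt3/2)^5<1/2$ we get
$$\Pr(\text{bad})\le\sum_{x\in Y}\mathbb E\big[2\phi(\theta_\sigma(x))^2\big]\le\frac n2\Big(\frac{\sqrt3}2\Big)^{15L}\le\frac n2\,2^{-3L}.$$
The size never exceeds $2n$, so bad outcomes contribute at most $n^22^{-3L}\le1/4$ to the expected size.

The other outcomes therefore contribute at least $3/4$ to the expected size. Since $g\ge0$, they contribute at most $15L\varepsilon$ to the expected cost. One of them must have positive size and cost at most $20L\varepsilon$ times that size. □

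In the following lemma an auxiliary event takes part in several steps and is then restored, so that its value cancels. This is the idea of a catalyst in comparator circuits (Robere & Zuiddam, 2021).

**Lemma 7** *Let $(\mathcal A,\mathcal C)$ be a double partition, let $\mathcal A_0\subseteq\mathcal A$ and $\mathcal C_0\subseteq\mathcal C$, and put $R=(\bigcup\mathcal A_0)\cap(\bigcup\mathcal C_0)$. Assume that no member of $\mathcal A$ or $\mathcal C$ is contained in $R$. Deleting $R$ from every member gives a double partition of the same size, and raises the cost by at most $\varepsilon(|\mathcal A_0|+|\mathcal C_0|)$.*

**Proof** Only the members of $\mathcal A_0$ and $\mathcal C_0$ change, and we may assume that $\mathcal A_0\neq\emptyset$. Start with $B=B_0:=(\bigcup\mathcal A_0)\setminus R$, which is non-empty.

For each $A\in\mathcal A_0$ in turn, replace $B$ by $B\cup A$. Just before this step, $B\cap A=A\setminus R\neq\emptyset$, so (3) gives
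$$g(A\setminus R)-g(A)\le g(B)-g(B\cup A)+\varepsilon.$$
At the end of these steps, $B=\bigcup\mathcal A_0$.

Next, for each $C\in\mathcal C_0$ in turn, replace $B$ by $B\setminus C$. Just before this step, $B\cap C^c\supseteq B_0$ and $B\cup C^c=(C\setminus R)^c\ne\mathcal X$. Thus $B$ and $C^c$ cross, and
$$g^*(C\setminus R)-g^*(C)\le g(B)-g(B\setminus C)+\varepsilon.$$
The final value of $B$ is $B_0$ again. When we add all these inequalities, the terms involving $B$ cancel. □

**Proof of Theorem 1** Minimise $s$ over real numbers $s$ and signed measures $\mu$, subject to $\mu(\mathcal X)=\tau$ and $\mu(A)+s\ge v(A)$ for all proper $A$. This linear program is feasible, and any pair of complementary events shows that it is bounded. Take an optimal solution and put $g=\mu+s-v$. Then $g\ge0$ and (3) holds.

An optimal dual solution is a probability distribution on the proper events that covers all points with equal probability. By complementary slackness, $g$ vanishes on its support. Lemma 6 therefore gives a double partition $(\mathcal A,\mathcal C)$ of some size $m$ and cost at most $20L\varepsilon m$.

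Since $\tau\ge\operatorname{par}(v)$, every partition $\mathcal B$ of $\mathcal X$ satisfies
$$g(\mathcal B)\ge s|\mathcal B|\quad\text{and}\quad g^*(\mathcal B)\ge s|\mathcal B|.\tag{5}$$

Form the bipartite graph with sides $\mathcal A$ and $\mathcal C$ in which intersecting sets are adjacent. It has no isolated vertices, so a minimal edge cover splits its vertices into stars with at least one edge each. There are at most $n\le2^L$ stars. Give them distinct labels in $\{0,1\}^L$, and give each vertex the label of its star.

For each position $i\le L$ and each $a\in\{0,1\}$, apply Lemma 7 to the current double partition. Take as $\mathcal A_0$ the members on the first side with $i$th digit $a$, and as $\mathcal C_0$ the members on the second side with $i$th digit $1-a$. A point whose two blocks have the same label is never deleted. Every member contains such a point, so the hypothesis of the lemma always holds. Each member is selected once per position, so the final cost is at most $21L\varepsilon m$.

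The surviving points are exactly those whose two blocks belong to the same star. Hence the centre of each star is now the disjoint union of its leaves, and the leaves together with the complement of the centre form a partition $\mathcal B$ of $\mathcal X$. The star contributes $g(\mathcal B)$ to the cost if its centre is on the second side, and $g^*(\mathcal B)$ if it is on the first. Adding (5) over the stars gives $sm\le21L\varepsilon m$, so $s\le21L\varepsilon$. □

In the next proof, the case $j=2$ adapts the argument by which Bachrach et al. (2009) bound the cost of stability of a superadditive game.

**Proof of Proposition 2** Let $w(\lambda)=\sum_{A\subseteq Y}\lambda_A=|\lambda|-1$. For $j\ge2$, put
$$\Phi_j=\max_\lambda\big(\lambda(v)-(j-2)\varepsilon\,w(\lambda)\big),$$
and among the maximisers choose $\lambda^j$ with the least value of $w$.

We claim that any $j$ subsets of $Y$ in the support of $\lambda^j$, not necessarily distinct, have a common point. Otherwise, take a minimal subfamily $A_1,\dots,A_r$ with empty intersection, where $2\le r\le j$. Put $D_i=A_1\cap\dots\cap A_i$, and $B_i=D_{i-1}\cup A_i$ for $2\le i\le r$. Then
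$$\sum_{i=2}^rI_{B_i}=\sum_{i=1}^rI_{A_i},\qquad\sum_{i=2}^rv(B_i)\ge\sum_{i=1}^rv(A_i)-(r-2)\varepsilon.$$
The inequality uses $\varepsilon$-supermodularity on $D_{i-1},A_i$ for $2\le i<r$, and superadditivity for $i=r$. Subtract a small $t>0$ from the weight of each $A_i$ and add $t$ to that of each $B_i$. The weighting stays balanced, the objective does not decrease, and $w$ falls by $t$. This contradiction proves the claim.

Expanding the $j$th power and using the claim,
$$w(\lambda^j)^j\le\sum_{x\in Y}\Big(\sum_{A:\,x\in A\subseteq Y}\lambda^j_A\Big)^j\le n.$$
Using $\lambda^j$ as a candidate for $\Phi_{j+1}$ now gives $\Phi_j\le\Phi_{j+1}+\varepsilon n^{1/j}$.

Moreover, $|\lambda^L|\le1+n^{1/L}\le3$. Theorem 1 with $\tau=\operatorname{par}(v)$ then gives
$$\Phi_L\le\lambda^L(v)\le\operatorname{par}(v)+63L\varepsilon.$$
Since $\Phi_2=\operatorname{bal}(v)$, the result follows. □

**Proof of Theorem 3** (i) Both $\underline P$ and $-\overline P$ are superadditive and $\varepsilon(\underline P)$-supermodular. Apply Proposition 2 and (2).

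(ii) Let $N=\lfloor\sqrt n/3\rfloor$ and $K=4N$, so that $2NK+N\le n$. Divide $\mathcal X$ into:

- a grid $G=\{1,\dots,N\}\times\{1,\dots,K\}$, with rows $G_i$ and columns $G^j$;
- sets $H_i=\{y_i\}\cup Q_i$ for $i\le N$, where $Q_i=\{q_{i1},\dots,q_{iK}\}$;
- a possibly empty remainder $Z$.

Put $E_{ij}=G_i\cup G^j\cup(H_i\setminus\{q_{ij}\})$. Say that $A$ *fits* $(i,j)$ if $E_{ij}\subseteq A$ and $q_{ij}\notin A$. For $A\neq\mathcal X$, define $v=v_1+v_2+v_3+v_4$ as follows:

- $v_1(A)$ is the number of rows contained in $A$;
- $v_2(A)=\sum_{i:\,y_i\in A}|A\cap Q_i|$;
- $v_3(A)=1$ if $A$ fits some pair, and $v_3(A)=0$ otherwise;
- $v_4(A)=K$ if $A=\{y_i\}^c$ for some $i$, and $v_4(A)=0$ otherwise.

*Step 1: $v$ is $\varepsilon$-supermodular with $\varepsilon=2$.* The function $v_1+v_2$ is a sum of indicators of conditions of the form $S\subseteq A$, so it is supermodular. Nested pairs need no check. If $A,B$ cross and are not nested, neither is the complement of a singleton, so $v_4(A)=v_4(B)=0$. Finally, $v_3(A)+v_3(B)\le2$ and $v_3,v_4\ge0$.

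*Step 2: $\operatorname{bal}(v)-\operatorname{par}(v)\ge N/2-2$.* Let $\nu$ be the measure with mass $1/K$ at each point of $G$, mass 1 at each $q_{ij}$, and no other mass. Then $v\le\nu+v_3$. Any two events with $v_3=1$ intersect, since every row meets every column. So $v_3$ sums to at most 1 over the blocks of a partition. If there are $k$ blocks, it sums to at most $k\le2(k-1)$ over their complements. Hence $\operatorname{par}(v)\le\nu(\mathcal X)+2$.

Now take one copy of every $E_{ij}$, one of every $\{y_i\}^c$, $N$ copies of $\bigcup_iH_i$, and, if $Z\neq\emptyset$, $K+N-1$ copies of $Z$. Each point is covered exactly $K+2N-1$ times. On the $E_{ij}$ we have $v-\nu=(K-N+1)/K$, and on the other events $v=\nu$. Therefore
$$\operatorname{bal}(v)-\nu(\mathcal X)\ge\frac{N(K-N+1)}{K+2N-1}=\frac{N(3N+1)}{6N-1}\ge\frac N2.$$

*Step 3: every proper $B$ carries a non-negative measure $\mu_B$ with $\mu_B(B)=v(B)$ and $\mu_B(A)\ge v(A)$ for all $A\subseteq B$.* Let $F$ be the set of $i$ such that $B$ fits $(i,j(i))$ for some, necessarily unique, index $j(i)$. Put $f=|F|$. Define $\mu_B$ by adding up the following masses:

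- mass $|B\cap Q_i|$ at $y_i$, whenever $y_i\in B$;
- mass 1 at some point of $G_i$, whenever $G_i\subseteq B$ and $i\notin F$;
- for each $i\in F$, mass $1/f$ at $(i,j(i'))$ for every $i'\in F$, and a further $1/f$ at some point of $G_i$;
- mass $v_4(B)$ at some point of $B$.

The total is $v(B)$. Let $A\subsetneq B$, so that $v_4(A)=0$. Comparing on each row and each $H_i$ gives $\mu_B(A)\ge v_1(A)+v_2(A)$. It remains to find one more unit of mass when $A$ fits some $(i,j)$.

If $q_{ij}\in B$, then $y_i$ has mass at least $K$, whereas the corresponding term of $v_2(A)$ is $K-1$.

If $q_{ij}\notin B$, then $i\in F$ and $j=j(i)$. Consider any $i'\in F$. If $G_{i'}\subseteq A$, this row has mass at least $1+1/f$ and contributes 1 to $v_1(A)$. Otherwise it contributes nothing to $v_1(A)$, while $A$ contains the point $(i',j(i))$, of mass at least $1/f$. The $f$ rows together supply the extra unit.

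*Step 4: coherence.* Choose $t>0$ with $(n+1)\,t\max v\le1$. Set $\underline Q(A)=tv(A)$ for $A\ne\mathcal X$ and $\underline Q(\mathcal X)=1$. For proper $B$, consider the probability measure
$$P_B=t\mu_B+(1-tv(B))\,U(\cdot\mid B^c).$$
It agrees with $\underline Q$ on $B$ and dominates it on the subsets of $B$. For proper $A\not\subseteq B$,
$$P_B(A)\ge(1-t\max v)/n\ge t\max v\ge\underline Q(A).$$
So $\underline Q$ is the lower envelope of the measures $P_B$. Also $\underline Q(A)+\underline Q(A^c)\le2/(n+1)<1$ for proper $A$.

*Step 5: the two models.* Let $\underline P_1$ and $\underline P_2$ be the lower envelopes, as $B$ varies, of
$$(1-\tfrac1n)U+\tfrac1nP_B\qquad\text{and}\qquad(1+\tfrac1n)U-\tfrac1nP_B,$$
respectively. These are probability measures with all masses at least $1/n^2$. Together with Step 4, this shows that both envelopes are coherent and regular.

On proper events, $\underline P_1$ and $-\overline P_2$ each differ from $(t/n)v$ by a signed measure. Adding a signed measure changes neither $\operatorname{bal}-\operatorname{par}$ nor $\varepsilon$-supermodularity. By Step 1 and coherence, both defects are at most $2t/n$. By Step 2 and (2), the LV error of $\underline P_1$ and the PMM error of $\underline P_2$ are at least $(t/n)(N/2-2)>0$. Part (i) shows that the defects are positive, and the ratio of error to defect is at least $N/4-1\ge\sqrt n/12-2$. □

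The functions $\ell$ and $u$ below are modelled on the weights in Alekseev's (1969) lower bound for selection networks.

**Proof of Theorem 4** (i) Each term in the definition of $\pi_{\rm TV}$ is the value of $(1-\lambda(\underline P))/|\lambda|$ at the weighting given by a partition or by its complements. So $\delta_{\rm TV}\le\pi_{\rm TV}$.

The function $v=\underline P+\pi_{\rm TV}$ is $\varepsilon(\underline P)$-supermodular and satisfies $\operatorname{par}(v)\le1$. Take $\mu$ from Theorem 1 with $\tau=1$. Every balanced weighting satisfies
$$1=\lambda(\mu)\ge\lambda(\underline P)+|\lambda|\big(\pi_{\rm TV}-21L\,\varepsilon(\underline P)\big),$$
which gives the other inequality.

(ii) Let $k=\lfloor\frac12\log_2n\rfloor\ge4$. Since $\binom{2k}k\le n$, there is a map $\psi$ from $\mathcal X$ onto the $k$-element subsets of $\{1,\dots,2k\}$. Put $D_i=\{x:i\in\psi(x)\}$. Every point lies in exactly $k$ of these events. Any $k$ of them have a common point, and no $k$ of them cover $\mathcal X$.

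For proper $A$, let $\ell(A)\ge1$ be the least number of events $D_i$ whose intersection is contained in $A$. Let $u(A)\ge1$ be the least number whose union contains $A$. For crossing $A,B$,
$$\ell(A\cup B)\le\min\{\ell(A),\ell(B)\},\qquad\ell(A\cap B)\le\ell(A)+\ell(B)\le2\max\{\ell(A),\ell(B)\}.$$
The same holds for $u$ with union and intersection exchanged. Hence $g=\log_2(\ell u)$ is non-negative, vanishes on every $D_i$, and satisfies (3) with $\varepsilon=2$.

Let $\mathcal A$ be a partition of $\mathcal X$. Distinct blocks $A,B$ satisfy $\ell(A)+\ell(B)>k$ and $u(A^c)+u(B^c)>k$. So $\ell(A)>k/2$ for all blocks but at most one, and likewise for $u(A^c)$. It follows that
$$\min\{g(\mathcal A),g^*(\mathcal A)\}\ge\tfrac12|\mathcal A|\log_2(k/2).\tag{6}$$

Put $\Lambda=n\max g>0$. For $t>0$, define $\underline P(A)=U(A)-t(\Lambda+g(A))$ on proper events, with $\underline P(\emptyset)=0$ and $\underline P(\mathcal X)=1$. For proper $B$, let
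$$P_B=U-t(\Lambda+g(B))\big(U(\cdot\mid B)-U(\cdot\mid B^c)\big).$$
Take $t$ so small that all the $P_B$ are strictly positive probability measures. We have $P_B(B)=\underline P(B)$. For proper $A\ne B$, the bound $U(A\mid B)-U(A\mid B^c)\le1-1/n$ gives
$$P_B(A)\ge U(A)-t(\Lambda+g(B))(1-1/n)\ge U(A)-t\Lambda\ge\underline P(A).$$
Thus $\underline P$ is coherent. It is regular because the $P_B$ are strictly positive and $\Lambda>0$, and its defect is at most $2t$.

Giving weight $1/k$ to each $D_i$ shows that $\delta_{\rm TV}\le t\Lambda$. By (6), $\pi_{\rm TV}\ge t\Lambda+\frac t2\log_2(k/2)$. The defect is therefore positive by part (i), and the ratio of error to defect is at least $\frac14\log_2(k/2)$. Since $k\ge\frac14\log_2n$, this is at least $(\log_2\log_2n-3)/4$. □

## References

Alekseev, V. E. (1969). Sorting algorithms with minimum memory. *Kibernetika, 5*(5), 99–103.

Arıkan, E. (2009). Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Transactions on Information Theory, 55*, 3051–3073.

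Arin, J., & Iñarra, E. (1998). A characterization of the nucleolus for convex games. *Games and Economic Behavior, 23*, 12–24.

Bachrach, Y., Elkind, E., Meir, R., Pasechnik, D., Zuckerman, M., Rothe, J., & Rosenschein, J. S. (2009). The cost of stability in coalitional games. arXiv:0907.4385.

Chierichetti, F., Dasgupta, A., & Kumar, R. (2020). On additive approximate submodularity. arXiv:2010.02912.

Fujishige, S. (1984). Structures of polyhedra determined by submodular functions on crossing families. *Mathematical Programming, 29*, 125–141.

Maggiorano, G., Sosso, A., & Stauffer, G. (2025). Faster algorithms for the least-core value and the nucleolus in convex games. arXiv:2509.02380.

Miranda, E., & Montes, I. (2023). Centroids of the core of exact capacities: A comparative study. *Annals of Operations Research, 321*, 409–449.

Miranda, E., Montes, I., & Presa, A. (2023). Inner approximations of coherent lower probabilities and their application to decision making problems. *Annals of Operations Research*.

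Robere, R., & Zuiddam, J. (2021). Amortized circuit complexity, formal complexity measures, and catalytic algorithms. In *Proceedings of FOCS 2021*.

Walley, P. (1991). *Statistical reasoning with imprecise probabilities*. Chapman and Hall.
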